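\documentclass[a4paper,10pt]{article}

\usepackage{amssymb,amsmath}
\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\NN{\mathbb{N}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}

\newenvironment{dem}[1][Proof]{\vskip 2mm\noindent {\it #1}:}
                    {\hfill $\square$ \vskip 2mm}

\begin{document}

\title{Threshold phenomena on $\{1,\ldots,r\}^\NN$:\\ a short proof by induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the threshold theorem of
\cite{Rossignol08} for increasing events in $\{1,\ldots,r\}^\NN$, under a
differentiable, stochastically increasing family of i.i.d.\ laws. Its core is
one calculus lemma and one induction on the coordinates. No binary expansion
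and no theorem about the discrete cube is used, and the bound obtained is
slightly better than the original one.
\end{abstract}

\section{Introduction}

An increasing event which depends little on each coordinate goes from unlikely
to likely within a narrow range of the parameter. After the early work of
\cite{Margulis} and \cite{Russo}, and the influence theorems of \cite{KKL} and
\cite{BKKKL}, this principle received a quantitative form on $\{0,1\}^n$ in
\cite{Talagrand} and \cite{FriedgutKalai}. It was carried over to
$\{1,\ldots,r\}^\NN$ by \cite{Rossignol08}. Let $\nu_t=\mu_t^{\otimes\NN}$,
and suppose that each tail $\mu_t(\{k,\ldots,r\})$, $k\geq2$, has derivative at
least $S^*\geq0$ on $[t_1,t_2]$. For an increasing event $A$, put
\begin{equation}
\label{eq:Aj}
A_j=\{x\in A:\ x\mbox{ leaves $A$ when $x_j$ is replaced by }1\}\;,\qquad
\gamma_t=\sup_j\nu_t(A_j)\;.
\end{equation}
Rossignol's main result, his Corollary 3.1, reads
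\begin{equation}
\label{eq:Ros}
\nu_{t_1}(A)(1-\nu_{t_2}(A))\leq\gamma_*^{S^*(t_2-t_1)}\;,\qquad
\gamma_*=\sup_{t\in[t_1,t_2]}
\max\Big\{\gamma_t,\gamma_t\log\frac1{\gamma_t}\Big\}\;.
\end{equation}

His proof starts from an inequality of \cite{FS} on the discrete cube, which
they deduce from the logarithmic Sobolev inequality of \cite{Gross}. Each
coordinate is encoded by binary digits, and the number of digits is sent to
infinity. One then estimates the $L^1$ and $L^2$ norms of the derivatives along
all the digits, and solves an implicit inequality for the total influence. The
reduction to the cube comes from \cite{BKKKL}. It was streamlined by
\cite{Friedgut04}, and remains the route taken in \cite{Keller} and
\cite{Friedgut26}. Hypercontractivity can also be applied directly on a finite
alphabet, see \cite{Kiss} and \cite{CEL}, but this loses a factor
$\log(1/\min_k\mu_t(\{k\}))$ which is absent from (\ref{eq:Ros}).

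This note proves (\ref{eq:Ros}) from first principles, with
$\sup_t\gamma_t$ in place of $\gamma_*$. The point is to choose a statement
which can be proved one whole coordinate at a time. Let $V_j$ be the variance
of the $j$-th martingale increment of $\mathbf 1_A$, and $I_j$ the influence of
coordinate $j$. We show that
\begin{equation}
\label{eq:intro}
\sum_jV_j\log\frac1{V_j}\leq\sum_jI_j\;.
\end{equation}
The $V_j$ add up to $\Var(\mathbf 1_A)$ and none of them exceeds $\gamma_t$,
so the total influence is at least $\Var(\mathbf 1_A)\log(1/\gamma_t)$. The
cube, the digits and their limit, the comparison of $L^1$ with $L^2$ norms and
the implicit inequality all disappear.

Several ideas are borrowed. Summing entropies over martingale increments, with
the help of orthogonality, is the method of \cite{FS} and \cite{Rossignol06},
which are the closest earlier works; the appendices of the former also argue by
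induction on the dimension of the cube. Comparing sections by the triangle
inequality is a classical way to tensorize logarithmic Sobolev inequalities.
The inequality in Lemma \ref{lemm:ent} is the logarithmic Sobolev inequality of
\cite{Beckner} on the two-dimensional sphere (displayed as (1) in \cite{FKT}),
restricted to functions of the height. We do not rely on this, since it follows
from two differentiations and the arithmetic--geometric mean inequality. The
binary entropy in (\ref{eq:jump}) below is the weight singled out by
\cite{Keller}.

Inequality (\ref{eq:intro}) is proved in section \ref{sec:func}. Section
\ref{sec:threshold} turns it into the threshold theorem, Corollary
\ref{coro:main}, by the usual argument based on Russo's formula. Beyond
calculus and Fubini's theorem, we use only the convergence of bounded
martingales and Lebesgue's theorem on the derivative of a monotone function.

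\section{A functional inequality on $\{1,\ldots,r\}^\NN$}
\label{sec:func}

Let $r\geq2$ and $\NN=\{1,2,\ldots\}$, and equip $\Omega=\{1,\ldots,r\}^\NN$
with the product $\sigma$-field. \emph{Increasing} means nondecreasing in each
coordinate. Fix any probability measure $\mu$ on $\{1,\ldots,r\}$; the symbols
$\EE$, $\Var$ and $\|\cdot\|_2$ refer to $\mu^{\otimes\NN}$. For a bounded
measurable $f$ on $\Omega$ and $n\geq0$, let $f_n$ be obtained from $f$ by
integrating out $x_{n+1},x_{n+2},\ldots$ Write $f(x|x_j=k)$ for the value of
$f$ after $x_j$ has been replaced by $k$. For $j\geq1$, set
$$V_j(f)=\|f_j-f_{j-1}\|_2^2\;,\qquad
I_j(f)=\EE\big[f(x|x_j=r)-f(x|x_j=1)\big]\;.$$
Note that $\sqrt{V_j}$ is a seminorm. The martingale $(f_n)$ has orthogonal
increments and converges to $f$ in $L^2$, so
\begin{equation}
\label{eq:var}
\sum_{j\geq1}V_j(f)=\Var(f)\;.
\end{equation}
Finally, let $\phi(v)=v\log(1/v)$, with $\phi(0)=0$. Logarithms are natural.

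\begin{theo}
\label{theo:func}
For every $n\geq0$ and every increasing measurable $f:\Omega\to[0,1]$,
$$\sum_{j=1}^n\phi(V_j(f))\leq\sum_{j=1}^nI_j(f)\;.$$
\end{theo}

The induction requires a bound on the gap in Jensen's inequality for $\phi$.
Below, step functions have finitely many steps, and $\iint$ is the integral
over $0<a<b<1$ with respect to $da\,db$.

\begin{lemm}
\label{lemm:ent}
For every step function $w\geq0$ on $[0,1]$,
$$\phi\Big(\int_0^1w\Big)-\int_0^1\phi(w)\leq
\iint\frac{\big(\sqrt{w(b)}-\sqrt{w(a)}\big)^2}{b-a}\;.$$
\end{lemm}

\begin{dem}
Adding $\varepsilon>0$ to $w$ does not increase the right-hand side, so,
letting $\varepsilon\to0$ afterwards, we may assume $w>0$. Let $M=M(a,b)$ be
the mean of $w$ on $[a,b]$, and
$$F(a,b)=(b-a)\phi(M)-\int_a^b\phi(w)\;.$$
We have to bound $F(0,1)$. Away from the jumps of $w$, we have
$(b-a)\partial_bM=w(b)-M$ and $(b-a)\partial_aM=M-w(a)$. Hence
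$$\partial_bF=\phi(M)+\phi'(M)(w(b)-M)-\phi(w(b))\;,$$
and, since $\phi''(M)=-1/M$,
\begin{align*}
-(b-a)\,\partial_a\partial_bF&=\frac{(w(b)-M)(M-w(a))}{M}\\
&=w(a)+w(b)-\Big(M+\frac{w(a)w(b)}{M}\Big)
\leq\big(\sqrt{w(b)}-\sqrt{w(a)}\big)^2\;,
\end{align*}
by the arithmetic--geometric mean inequality. The functions $F(0,\cdot)$ and,
when $b$ is not a jump, $\partial_bF(\cdot,b)$ are continuous and piecewise
$C^1$. Both $F$ and $\partial_bF$ vanish when $a$ and $b$ lie in the same step.
Therefore
$F(0,1)=\int_0^1\partial_bF(0,b)\,db=-\iint\partial_a\partial_bF$,
which gives the lemma.
\end{dem}

\begin{dem}[Proof of Theorem \ref{theo:func}]
The case $n=0$ is trivial. Assume the inequality for some $n$ and all $f$. Let
$q(u)=\min\{k:\mu(\{1,\ldots,k\})\geq u\}$, a nondecreasing step function which
maps Lebesgue measure on $[0,1]$ to $\mu$. Consider the sections
$$f^u(x)=f(q(u),x_1,x_2,\ldots)\;,\qquad u\in[0,1]\;.$$
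Conditioning on the first coordinate gives, for $j\geq1$,
\begin{equation}
\label{eq:sections}
V_{j+1}(f)=\int_0^1V_j(f^u)\,du\;,\qquad I_{j+1}(f)=\int_0^1I_j(f^u)\,du\;.
\end{equation}
The step function $m(u)=\EE f^u$ is nondecreasing, takes its values in an
interval of length $\delta:=I_1(f)$, and has variance $v:=V_1(f)$. Thus, with
$\Delta=m(b)-m(a)$,
\begin{equation}
\label{eq:v}
\iint\Delta^2=v\leq\delta^2/4\;.
\end{equation}
For $a<b$, the function $f^b-f^a$ has values in $[0,1]$ and mean $\Delta$. By
the triangle inequality and (\ref{eq:var}),
$$\sum_{j=1}^n\Big(\sqrt{V_j(f^b)}-\sqrt{V_j(f^a)}\Big)^2
\leq\sum_{j=1}^nV_j(f^b-f^a)\leq\Var(f^b-f^a)\leq\Delta-\Delta^2\;.$$
Apply Lemma \ref{lemm:ent} to $w(u)=V_j(f^u)$, sum over $j\leq n$, and use the
induction hypothesis for each $f^u$. In view of (\ref{eq:sections}) and
(\ref{eq:v}), and since $b-a\leq1$,
\begin{equation}
\label{eq:step}
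\sum_{j=2}^{n+1}\phi(V_j(f))-\sum_{j=2}^{n+1}I_j(f)
\leq\iint\frac{\Delta-\Delta^2}{b-a}\leq\iint\frac{\Delta}{b-a}\;-v\;.
\end{equation}
The last integral is linear in $m$, and a unit jump of $m$ at $s$ contributes
\begin{equation}
\label{eq:jump}
\int_0^s\!\int_s^1\frac{db\,da}{b-a}=\phi(s)+\phi(1-s)\leq\log2\leq\frac34\;.
\end{equation}
So the right-hand side of (\ref{eq:step}) is at most $3\delta/4-v$. To add the
terms $j=1$, it remains to check that $\phi(v)\leq\delta/4+v$. This is clear if
$v=0$. Otherwise, take $y=1/(4\sqrt v)$ in $\log y\leq y-1$ and multiply by
$2v$. With (\ref{eq:v}) and $\log2\leq3/4$, this yields
$$\phi(v)\leq\frac{\sqrt v}2+(4\log2-2)v\leq\frac\delta4+v\;,$$
and the induction is complete.
\end{dem}

\section{The threshold theorem on $\{1,\ldots,r\}^\NN$}
\label{sec:threshold}

Let $(\mu_t)_{t\in J}$ be probability measures on $\{1,\ldots,r\}$, indexed by
an open interval $J\subset\RR$, and let $\nu_t=\mu_t^{\otimes\NN}$. Our only
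assumption is that the derivatives
$$S_{t,k}=\frac d{dt}\mu_t(\{k,\ldots,r\})\;,\qquad t\in J,\quad 2\leq k\leq r\;,$$
exist and are nonnegative. This covers the families of \cite{Rossignol08}, who
also asks for strictly increasing tails and prescribes the limits of $\mu_t$ at
the ends of $J$. Recall $A_j$, $\gamma_t$ and $\gamma_*$ from (\ref{eq:Aj}) and
(\ref{eq:Ros}). We agree that $0^0=1$.

\begin{coro}
\label{coro:main}
Let $A\subset\Omega$ be measurable and increasing, and let $t_1\leq t_2$ belong
to $J$. Put
$$\eta=\sup_{t\in[t_1,t_2]}\gamma_t\;,\qquad
S^*=\inf_{t\in[t_1,t_2]}\ \min_{2\leq k\leq r}S_{t,k}\;.$$
Then
$$\nu_{t_1}(A)(1-\nu_{t_2}(A))\leq\eta^{S^*(t_2-t_1)}
\leq\gamma_*^{S^*(t_2-t_1)}\;.$$
\end{coro}

\begin{dem}
The second inequality holds because $\eta\leq\gamma_*$. Let $f=\mathbf 1_A$ and
$p(t)=\nu_t(A)$. Realize the coordinates as $q_t(U_j)$, where the $U_j$ are
independent and uniform on $[0,1]$, and $q_t$ is the function $q$ associated
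with $\mu_t$. Since $q_t(u)$ is nondecreasing in $t$, raising the parameter on
any set of coordinates cannot decrease the probability of $A$. In particular
$p$ is nondecreasing. We may assume $0<p(t_1)\leq p(t_2)<1$, as otherwise the
left-hand side is zero.

Fix $t\in[t_1,t_2]$ at which $p$ is differentiable, and use the notation of
section \ref{sec:func} with $\mu=\mu_t$. The function $g(x)=f(x|x_j=1)$ does
not depend on $x_j$, so $g_j=g_{j-1}$. As $f-g=\mathbf 1_{A_j}$,
\begin{equation}
\label{eq:small}
V_j(f)=V_j(\mathbf 1_{A_j})\leq\Var(\mathbf 1_{A_j})\leq\nu_t(A_j)\leq\eta\;.
\end{equation}
In particular $\eta>0$, by (\ref{eq:var}).

Next comes Russo's formula, which we derive in the standard way (compare
section 2.4 of \cite{Grimmett} and section 3 of \cite{Rossignol08}). For
$n\geq1$ and $s\geq t$, raising the parameter on the first $n$ coordinates only
shows that $p(s)\geq\int f_n\,d\mu_s^{\otimes n}$, with equality at $s=t$. The
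integral is a finite sum. Differentiating it at $s=t$ and summing by parts in
each coordinate,
$$p'(t)\geq\sum_{j=1}^n\sum_{k=2}^rS_{t,k}\,
\EE\big[f(x|x_j=k)-f(x|x_j=k-1)\big]\geq S^*\sum_{j=1}^nI_j(f)\;,$$
because $f$ is increasing. By Theorem \ref{theo:func} and (\ref{eq:small}), the
last sum is at least $\log(1/\eta)\sum_{j\leq n}V_j(f)$. Letting $n\to\infty$
and using (\ref{eq:var}), we obtain
$$p'(t)\geq S^*p(t)(1-p(t))\log\frac1\eta\;.$$

By Lebesgue's theorem, a nondecreasing real function $L$ on $[t_1,t_2]$ is
differentiable almost everywhere, and $L(t_2)-L(t_1)\geq\int_{t_1}^{t_2}L'$.
For $L=\log\frac p{1-p}$ we have just shown that $L'\geq S^*\log(1/\eta)$
almost everywhere. Hence
$$p(t_1)(1-p(t_2))\leq e^{L(t_1)-L(t_2)}\leq\eta^{S^*(t_2-t_1)}\;,$$
as claimed.
\end{dem}

\end{document}
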